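# Timely Offloading in Mobile Edge Cloud Systems: Exact Thresholds and a Sharp Approximation Factor for Geometric Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device can process status updates locally or pay to have a mobile edge cloud (MEC) process them. For geometric local service and one-slot MEC service, Sathyavageeswaran, Yates, Sarwate and Mandayam showed that some age threshold policy minimizes the average age of information plus the offloading cost. We determine the thresholds and the optimal cost in this model from a fixed-point equation for a function of one variable. We then settle their open question about policies that offload after a fixed service time, regardless of the age. For every service rate and price, the best such policy is within a factor $\rho^*$ of optimal. The constant $\rho^*$ is given by a variational formula, cannot be lowered, and satisfies $1.024<\rho^*\le 1.03$.

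## I. Introduction

Monitoring applications often need the result of a computation, such as the output of a machine learning model, while its input is still fresh. If local processing runs long, a device can abandon it and send a new input to a mobile edge cloud (MEC). Doing so lowers the age of information (AoI) [2] but has a price.

Sathyavageeswaran et al. [1] modeled this choice as a Markov decision process (MDP) with geometric local service and one-slot MEC service. Following the method of Hsu et al. [3], they proved that an optimal policy offloads once the age reaches a threshold that depends on the elapsed service time. They computed the thresholds on a truncated state space. In their simulations a *service threshold* policy, which ignores the age, was almost optimal, and they left a proof of this as an open question.

Threshold rules have been studied in several related systems. Chen et al. [4] proved a multilayer threshold structure for heterogeneous edge servers. Arafa et al. [5] optimized fixed cutoffs for restarting service, and Banerjee and Ulukus [6] studied preemption in slotted time. Li et al. [7] showed, under regularity conditions, that a fixed cutoff is optimal when service restarts on the same exponential server. The current age cancels from that decision, whereas in [1] offloading resets the age and no such cancellation occurs. Akbarzadeh and Mahajan [8] showed that discounted bandits with controlled restarts are indexable, which is the counterpart of the price monotonicity below. We know of no earlier approximation guarantee for service thresholds in the model of [1].

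In this work, we strengthen the main theorem of [1] in two ways, under the same assumptions. Theorem 1 identifies the optimal thresholds and cost without truncation. Theorem 2 identifies the worst-case loss of the best service threshold policy, which lies between 2.4% and 3%. The main step is to show that no slotted system has a larger loss than the worst case of the slow-server limit.

## II. System Model and Problem Formulation

**Notation.** We write $x^+=\max\{x,0\}$ and $E[X;A]=E[X\mathbf 1_A]$. The local service rate is $\mu\in(0,1)$, and
$$r=1-\mu,\qquad \theta=-\ln r,\qquad p_k=1-r^k .$$
Let $T$ be exponential with mean 1 and let $J=\lfloor T/\theta\rfloor$, so that $\Pr[J=j]=\mu r^j$. The remainder $T-\theta J$ is independent of $J$ and has mean $c=1-\theta r/\mu\le\theta/2$. For $p\in[0,1)$, put $q=1-p$ and
$$\tau(p)=-\ln q,\qquad m(p)=E[T;T<\tau(p)]=p-q\tau(p),\qquad F(p)=(1+p)m(p).$$
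Then $m'=\tau$, $m''=1/q$ and $F''=(1+p)/q+2\tau$.

### A. Scheduler

The state $(a,z)$ consists of the age $a\ge1$ at the monitor and the service $z\ge0$ received by the current update. Action $u=1$ sends a fresh update to the MEC and leads to state $(1,0)$. Action $u=0$ continues local service. It leads to $(z+1,0)$ with probability $\mu$ and to $(a+1,z+1)$ with probability $r$.

### B. Problem Formulation

For a price $\lambda>0$, a slot costs $C((a,z),u)=a+\frac12+\lambda u$. We minimize
$$V_f=\limsup_{N\to\infty}\frac1N E_f\sum_{n=0}^{N-1}C(S_n,U_n)\tag{1}$$
over all causal, possibly randomized, policies $f$. The optimal value is denoted by $g$.

## III. Timeout Policies

A *cycle* is the interval between two deliveries. The quantity $x=a-z-1$ is constant within a cycle, an invariance also used in [7]. A *timeout policy* is given by a bounded integer function $\kappa\ge0$ and offloads when $z$ reaches $\kappa(x)$. The service threshold policy with threshold $k$ has $\kappa\equiv k$. We denote its cost by $G_k$.

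Give each cycle an independent copy of $T$, and let its local service time be $J+1$. The next value of $x$ is $J\mathbf 1\{J<\kappa(x)\}$. This chain has a unique stationary law, because every cycle can end in an offload.

In the stationary regime, let $X$ be the current value of $x$. Then $P=p_{\kappa(X)}$ is the conditional probability that the current cycle ends locally. Let $Y$ be the previous cycle's copy of $T$ if that cycle ended locally, and let $Y=0$ otherwise. Write
$$\bar P=E[P],\qquad \bar Q=1-\bar P,\qquad D=E[Y(1+P)].\tag{2}$$
Finally, let $\xi$ be the piecewise linear function with nodes $\xi(p_k)=E[J;J<k]$. Its slope on $[p_k,p_{k+1}]$ is $k$, so it is convex, and $\xi(0)=0$.

**Lemma 1.** *The cost $V$ of a timeout policy satisfies*
$$\theta\left(V-\tfrac32\right)(\bar P+\mu\bar Q)=rD+\mu\theta E\xi(P)+r(\theta-2c)\bar P+\left(rc\,p_{\kappa(0)}+\mu\theta\lambda\right)\bar Q.\tag{3}$$
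*For the service threshold $k$, we have $P=p_k$ and $D=F(p_k)$.*

*Proof.* A cycle with timeout $k$ has mean length
$$\sum_{j=0}^k r^j=1+\frac{rp_k}{\mu}=\frac{p_k+\mu r^k}{\mu}.$$
After subtracting $3/2$ per slot, its mean cost is
$$\sum_{j=0}^k r^j(x+j)+\lambda r^k=x\left(1+\frac{rp_k}\mu\right)+\frac r\mu\bigl(\xi(p_k)+p_k\bigr)+\lambda r^k .$$
Stationarity gives $EX=E\xi(P)$. The renewal-reward theorem therefore yields
$$\left(V-\tfrac32\right)(\bar P+\mu\bar Q)=EX+rE[XP]+r\bar P+\mu\lambda\bar Q.$$
After an offload, $P=p_{\kappa(0)}$. Independence of the remainder $T-\theta J$ thus gives
$$\theta EX=EY-c\bar P,\qquad \theta E[XP]=E[YP]-c(\bar P-\bar Qp_{\kappa(0)}).$$
Split $EX$ as $rEX+\mu E\xi(P)$ and substitute to obtain (3). When $\kappa\equiv k$, we have $EY=m(p_k)$, which gives the last claim. ∎

## IV. Exact Age Thresholds of the Optimal Policy

### A. Structure of the Optimal Policy

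The thresholds come from the following equation, which is analyzed in Appendix A.

**Lemma 2.** *Let $W\ge0$ be an unbounded random variable and let $\sigma\ge1$. For each real $L$, exactly one function on $[0,\infty)$ satisfies*
$$\phi_L(t)=L-\sigma t-E\min\{t,\phi_L(W)^+\}.\tag{4}$$
*It is convex, with slopes in $[-\sigma-1,-\sigma]$. If $L'\ge L$, then $0\le\phi_{L'}-\phi_L\le L'-L$.*

**Theorem 1.** *Let $0<\mu<1$ and $\lambda>0$. Take $W=J$ and $\sigma=1/r$ in (4), and put $M=E\phi_L(J)^+$. There is a unique $L>-1$ such that*
$$\lambda=r\left(L+1+rM/\mu\right).\tag{5}$$
*Write $\phi=\phi_L$. The policy $f^*$ that offloads exactly when*
$$a\ge\bar a_z:=\max\{1,\lceil z+1+\phi(z)\rceil\}\tag{6}$$
*is optimal from every initial state, and*
$$g=\tfrac32+\gamma,\qquad \gamma=r(L+1-M).\tag{7}$$
*The boundary $z+1+\phi(z)$ is convex and strictly decreasing in $z$, and nondecreasing in $\lambda$.*

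*Proof.* By Lemma 2, $M$ is continuous and nondecreasing in $L$, and it vanishes for $L\le0$. The right side of (5) therefore increases strictly from $0$ to $\infty$ on $(-1,\infty)$. This determines $L$, and the claims about the boundary follow from Lemma 2.

For optimality we use the standard verification argument [9]. Define $\gamma$ by (7). Then
$$\lambda-\gamma=rM/\mu,\qquad r\gamma+\mu\lambda=r(L+1).\tag{8}$$
With $x=a-z-1$, set
$$h(a,z)=a-1-\gamma+\lambda-\sum_{j\ge z}r^{j-z+1}(\phi(j)-x)^+ .$$
The first identity in (8) gives $h(z+1,0)=z+(r/\mu)E\min\{z,\phi(J)^+\}$. In particular, $h(1,0)=0$.

Let $h_u(s)=C(s,u)-\frac32-\gamma+E[h(S')\mid s,u]$, where $S'$ is the next state. Then $h_1=a-1-\gamma+\lambda$. By (4) and (8),
$$h_0-h_1=r(x-\phi(z))-\sum_{j>z}r^{j-z+1}(\phi(j)-x)^+.\tag{9}$$
If $x\ge\phi(z)$, the sum vanishes because $\phi$ decreases, and $h=h_1\le h_0$. If $x<\phi(z)$, then $h=h_0<h_1$. Hence $h=\min_u h_u$, and $f^*$ attains the minimum.

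Telescoping shows that every policy satisfies
$$E\sum_{n<N}C(S_n,U_n)\ge N\left(\tfrac32+\gamma\right)+h(S_0)-Eh(S_N),$$
with equality for $f^*$. Since $h(S_N)\le C(S_N,U_N)+\lambda$, adding one more slot shows that $V_f\ge\frac32+\gamma$. From any initial state, $f^*$ visits only finitely many states, so it attains this bound. ∎

The policy $f^*$ is the timeout policy with $\kappa(x)=\#\{j\ge0:\phi(j)>x\}$. Put $K=\kappa(0)$. Since $\phi$ falls by more than 1 per step,
$$K-x\le\kappa(x)\le K\qquad(x\ge0).\tag{10}$$
If $K\ge1$, then $\phi(j)\le L-j/r$ implies both $rL>K-1$ and $r(L-M)\ge E\min\{rL,J\}$. Hence
$$\gamma\ge r+\sum_{i=1}^{K-1}r^i\ge\frac{rp_K}\mu.\tag{11}$$

For example, $\mu=1/2$ and $\lambda=3$ give $L=55/17$, $\phi(1)=10/17$ and $\phi(2)=-65/34$. Thus $(\bar a_0,\bar a_1,\bar a_2)=(5,3,2)$ and $g=93/34$. The values $\bar a_1=4$ and $\bar a_2=3$ reported in [1, Fig. 4] give the slightly larger cost $11/4$ under (1).

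### B. Fixed-Point Iteration

Equation (5) can be solved by bisection on $(-1,\lambda/r)$. For each $L>0$, the only unknowns are the $\lceil rL\rceil$ values $\phi_L(j)^+$ with $j<rL$. They can be found by iterating
$$\mathcal T\psi(i)=\bigl(L-i/r-E\min\{i,\psi(J)\}\bigr)^+ .$$
The next lemma, also proved in Appendix A, gives a convergence rate that does not depend on $\mu$ or $\lambda$.

**Lemma 3.** *The map $\mathcal T$ preserves the set of sequences with $(L-2j/r)^+\le\psi(j)\le(L-j/r)^+$. On this set it is a $3/4$-contraction in the norm $(E\psi(J)^2)^{1/2}$.*

## V. Near-Optimality of the Service Threshold Policy

For $\ell>0$, let $\varphi_\ell$ be the solution given by Lemma 2 of
$$\varphi_\ell(t)=\ell-t-E\min\{t,\varphi_\ell(T)^+\}.$$
Put $\Lambda_\ell=E\varphi_\ell(T)^+\in(0,\ell)$ and define
$$\rho^*=\sup_{\ell>0}\ \inf_{0<p<1}\ \frac{F(p)+\Lambda_\ell(1-p)}{p\,(\ell-\Lambda_\ell)}.\tag{12}$$

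**Theorem 2.** *For every $0<\mu<1$ and $\lambda>0$, some service threshold $k\le K$ satisfies $G_k\le\rho^*g$. Moreover,*
$$\sup_{\mu,\lambda}\ \inf_k\frac{G_k}{g}=\rho^*,\qquad 1.024<\rho^*\le1.03 .$$

The proof compares policies through the pair $(Y,P)$ of Section III.

**Definition 1.** A random pair $(Y,P)$ is *balanced* if $P\in[0,1)$, $\tau(P)$ is bounded, $EP>0$, and $Y$ has the law of $T\mathbf 1\{T<\tau(P)\}$, with $T$ independent of the pair.

We use the notation (2) for every balanced pair. By stationarity, a timeout policy with $\bar P>0$ produces one. The next three lemmas are proved in Appendices B, C and D.

**Lemma 4.** *For $\rho>0$, we have $\rho\ge\rho^*$ if and only if every balanced pair satisfies*
$$\frac{F(p)}p\le\frac{\rho D}{\bar P}\qquad\text{at}\qquad p=\frac{\bar P}{\bar P+\rho\bar Q}.\tag{13}$$

**Lemma 5.** *We have $1.024<\rho^*\le1.03$.*

**Lemma 6.** *Let $k\ge3$, $\alpha\in[0,1]$, $p=(1-\alpha)p_{k-1}+\alpha p_k$ and $v=r^k$. Then*
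$$\eta:=r\left[(1-\alpha)F(p_{k-1})+\alpha F(p_k)-F(p)-c(1-\alpha)\mu r^{2k-2}\right]\le0.023\,\theta(1-v)\left(\tfrac32+v\right).$$

*Proof of Theorem 2.* Write $\rho=\rho^*=1+\epsilon$. By Lemma 5, $0.024<\epsilon\le0.03$.

*Step 1: the case $K\le2$.* If $K\le1$, then $X=0$ under $f^*$, so $G_K=g$.

Suppose $K=2$. The difference $G_2-g$ is the stationary mean of $h_u-h$ under the threshold 2. By (10), the only recurrent state in which this policy can differ from $f^*$ is $(3,1)$. That state has stationary probability $\mu r^2/(1+r+r^2)$, and (9) gives $h_0-h\le r$ there. Hence
$$G_2-g\le\frac{\mu r^2}3\le\min\left\{\frac4{81},\frac r{12}\right\}\le\frac2{81}+\frac r{24}\le0.024\left(\tfrac32+2r\right)\le\epsilon g,$$
where the last step uses (11).

*Step 2: choosing a threshold when $K\ge3$.* Take the balanced pair of $f^*$ and set
$$d=\frac1{\bar P+\rho\bar Q},\qquad p=d\bar P,\qquad q=1-p=\rho d\bar Q .$$
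Then $p<\bar P\le p_K$. We claim that $p\ge p_2$.

We have $X\le K-1$. By (10), $\kappa(X)\ge1$, with equality only if $X=K-1$. Let $\beta=\Pr[\kappa(X)\ge3]$. A transition to $X=K-1$ requires timeout $K$ and $J=K-1$, so $\Pr[X=K-1]\le\beta\mu r^2$. It follows that
$$\bar Q=Er^{\kappa(X)}\le r^2-\beta(r^2-r^3)+\beta\mu r^2(r-r^2)\le r^2-\tfrac34\beta\mu r^2 .$$
Also $\beta\ge\Pr[X=0]=\bar Q+\mu$. Since $\bar Q\le r^2$, this gives $\beta r^2\ge\bar Q(r^2+\mu)\ge\frac34\bar Q$. Therefore
$$r^2-\bar Q\ge\tfrac9{16}\mu\bar Q\ge\epsilon(1-r^2)\bar Q.$$
This is equivalent to $q\le r^2$, which proves the claim. We can thus write $p=(1-\alpha)p_{k-1}+\alpha p_k$ with $3\le k\le K$ and $\alpha\in[0,1]$.

*Step 3: comparing costs.* Multiply (3) for $f^*$ by $\rho d$. Lemma 4 gives $\rho dD\ge F(p)$. Convexity of $\xi$, with $d\le1$, gives $\rho dE\xi(P)\ge\xi(p)$. Since $\theta\ge2c$, we obtain
$$\theta\gamma(\rho p+\mu q)\ge rF(p)+\mu\theta\xi(p)+r(\theta-2c)p+(rc\,p_K+\mu\theta\lambda)q.\tag{14}$$
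Let $G=\min\{G_{k-1},G_k\}$. Average (3) for the thresholds $k-1$ and $k$ with weights $1-\alpha$ and $\alpha$, and use
$$(1-\alpha)p_{k-1}r^{k-1}+\alpha p_kr^k=p_kq-(1-\alpha)\mu r^{2k-2}.$$
Because $p_k\le p_K$, comparison with (14) gives
$$\theta\left(G-\tfrac32\right)(p+\mu q)\le\theta\gamma(\rho p+\mu q)+\eta .$$
Equivalently,
$$\theta(p+\mu q)(\rho g-G)\ge\epsilon\theta\left[\tfrac32(p+\mu q)+\gamma\mu q\right]-\eta.\tag{15}$$
With $v=r^k$, we have $p+\mu q=1-rq$ and $rq\le v$, while (11) gives $\gamma\mu\ge r(1-v)$. The bracket in (15) is therefore at least
$$\tfrac32-rq\left(\tfrac12+v\right)\ge(1-v)\left(\tfrac32+v\right).$$
By Lemma 6, the right side of (15) is nonnegative. Thus $G\le\rho g$.

*Step 4: sharpness.* Fix $\ell>0$, put $L=\ell/\theta$, define $\lambda$ by (5), and let $\mu\to0$. The function $\theta\phi_L(t/\theta)$ solves (4) at level $\ell$, with $W=\theta J$ and $\sigma=1/r$.

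The corresponding contraction in Appendix A has factor at most $1-e^{-\ell-\theta}$. It moves $\varphi_\ell^+$ by at most $2\theta+\ell\mu/r$, because $\varphi_\ell^+$ is 2-Lipschitz and $|\theta J-T|\le\theta$. Hence its fixed point converges uniformly to $\varphi_\ell^+$. By (5) and (7),
$$\theta M\to\Lambda_\ell,\qquad \mu\theta\lambda\to\Lambda_\ell,\qquad \theta g\to\ell-\Lambda_\ell .$$
By (3), uniformly in $k$,
$$\theta\left(G_k-\tfrac32\right)=\frac{F(p_k)+\Lambda_\ell(1-p_k)+o(1)}{p_k+o(1)}.$$
The numerator is bounded away from zero, and the points $p_k$ become dense in $[0,1]$. Taking reciprocals shows that $\inf_kG_k/g$ converges to the infimum in (12). Taking the supremum over $\ell$ completes the proof. ∎

## VI. Conclusions and Future Work

For geometric local service and a one-slot MEC, equations (4)–(7) determine an optimal policy and its cost. A tuned service threshold costs at most 3% more, and its exact worst-case factor is (12). We have not determined the digits of this factor beyond the interval $(1.024,1.03]$. Natural next questions are the corresponding factors for other service distributions and for an MEC with a longer delay.

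## Appendix

### A. Proofs of Lemmas 2 and 3

For Lemma 2, consider the continuous functions with $0\le\psi(t)\le(L-t)^+$. The map
$$\psi\mapsto\bigl(L-\sigma t-E\min\{t,\psi(W)\}\bigr)^+$$
preserves this complete set. It contracts the supremum norm by the factor $\Pr[W<L]<1$. The positive part of any solution of (4) is a fixed point of this map, and the fixed point determines a solution through (4). This proves existence and uniqueness.

The expectation in (4) is concave in $t$, with slopes in $[0,1]$. This gives convexity and the slope bounds. If $0\le\psi'-\psi\le L'-L$, the same inequalities hold after applying the maps at levels $L'$ and $L$, both before and after taking positive parts. Iterating from zero proves the last claim. ∎

For Lemma 3, invariance follows from $0\le E\min\{i,\psi(J)\}\le i/r$. The value $\psi(j)$ can affect $\mathcal T\psi(i)$ only if $i,j<rL$. It has no effect if $i,j\le rL/3$, since then $\psi(j)\ge L/3\ge i$.

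Put $w=\Pr[J>rL/3]$, so that $\Pr[J<rL]\le1-w^3$. For two independent copies of $J$, the remaining pairs $(i,j)$ have probability at most
$$(1-w^3)^2-(1-w)^2\le w(1-w)\cdot(1+w)(2-w)\le\tfrac9{16}.$$
The Cauchy–Schwarz inequality gives the factor $3/4$. ∎

### B. Proof of Lemma 4

For a continuous nonincreasing function $\zeta$ on $[0,\infty)$, define
$$H(y)=E\min\{y,\zeta(T)^+\},\qquad \omega(t)=\zeta(t)+t+H(t).$$
For all $y,t\ge0$,
$$E\zeta(T)^+-H(y)=E(\zeta(T)-y)^+\ge E[\zeta(T)-y;\,T<t].\tag{16}$$
Equality holds if $\zeta\ge y$ before $t$ and $\zeta\le y$ after $t$.

Set $(y,t)=(Y,\tau(P))$ and take expectations. Balance gives $EY+EH(Y)=E[T+H(T);T<\tau(P)]$, so
$$D\ge E[\omega(T);T<\tau(P)]-E\zeta(T)^+.\tag{17}$$
For $\zeta=\varphi_\ell$ we have $\omega\equiv\ell$, and (17) becomes
$$D+\Lambda_\ell\bar Q\ge(\ell-\Lambda_\ell)\bar P.\tag{18}$$
Some balanced pair attains equality. To construct it, let $t(y)=\inf\{t\ge0:\varphi_\ell(t)\le y\}\le\ell$. The chain $y\mapsto T\mathbf 1\{T<t(y)\}$ returns to $0$ with probability at least $e^{-\ell}$ at each step, so it has a stationary law. Take $Y$ with this law and $P=1-e^{-t(Y)}$.

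Suppose (13) holds for all balanced pairs. For the pair just constructed, $q/p=\rho\bar Q/\bar P$ gives
$$\frac{F(p)+\Lambda_\ell q}p\le\rho\,\frac{D+\Lambda_\ell\bar Q}{\bar P}=\rho(\ell-\Lambda_\ell).$$
Since $\ell$ is arbitrary, $\rho^*\le\rho$.

Conversely, let $\rho\ge\rho^*$, fix a balanced pair, and take $p$ as in (13). The map $\ell\mapsto\Lambda_\ell$ is continuous, and it is onto $(0,\infty)$ because $\ell-2t\le\varphi_\ell(t)\le\ell$. Choose $\ell$ with $\Lambda_\ell=pF'(p)-F(p)>0$. By convexity of $F$, this $p$ attains the infimum in (12). Hence, by (18),
$$\frac{F(p)+\Lambda_\ell q}p\le\rho(\ell-\Lambda_\ell)\le\rho\,\frac{D+\Lambda_\ell\bar Q}{\bar P}.$$
The terms in $\Lambda_\ell$ on the two ends cancel, leaving (13). ∎

### C. Proof of Lemma 5

*Lower bound.* Let $\Xi$ be uniform on $(0,1)$ and let $P=\min\{0.4,\,0.12+\frac78\Xi\}$. Then $\bar P=0.3552$, and on $[0,0.4]$,
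$$\Psi(u):=E(P-u)^+=0.3552-u+\tfrac47\bigl((u-0.12)^+\bigr)^2 .$$
Set $Y=\tau(\Psi^{-1}(\Xi))$ if $\Xi<\bar P$, and $Y=0$ otherwise. Then $\Pr[Y>\tau(u)]=\Psi(u)$, so the pair is balanced. Integrating $1+P$ over the level sets of $Y$ gives
$$D=\int_0^{0.4}\frac{1.12\,\Psi+\frac7{16}\left[\Psi^2-((\Psi-0.32)^+)^2\right]}{1-u}\,du .$$
The integrands are piecewise rational. Elementary integration gives
$$\int_0^{0.4}\frac{\Psi\,du}{1-u}<0.076900,\qquad \int_0^{0.4}\frac{\Psi^2\,du}{1-u}<0.016984 .$$
The integral of $((\Psi-0.32)^+)^2/(1-u)$ is at least $0.0352^3/3$. Thus $D<0.093553$.

For $\rho=1.024$, the right side of (13) is below $0.26971$. On the other hand, $p=0.3552/1.0154752$ and $F(p)/p>0.26973$. So (13) fails, and $\rho^*>1.024$.

*Upper bound.* Fix a balanced pair. In the rest of this subsection write $p=\bar P$, $\tau=\tau(p)$, $m=m(p)$ and $Z=T\mathbf 1\{T<\tau\}$. Define
$$B(p)=F(p)+qF'(p)=p+p^2+qm .$$
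We first prove
$$D\ge F(p)-0.0285\,pB(p).\tag{19}$$

Suppose that $\zeta(\tau)=m$, and that $\omega\le\omega(\tau)$ before $\tau$ and $\omega\ge\omega(\tau)$ after $\tau$. Since $EP=p$, we then have $E[\omega(T);T<\tau(P)]\ge E[\omega(T);T<\tau]$. Combining (17) with equality in (16) at $(m,\tau)$ yields
$$D\ge F(p)-R,\qquad R=H(m)-EH(Z).$$
We choose $\zeta$ according to the size of $\tau$.

*Case $\tau\ge2$.* Take $\zeta(t)=m+\tau-t$. Then $\omega$ is nondecreasing, and $H'(y)=1-qe^{y-m}$ on $[0,\tau]$. Here $e^{-m}\le0.553$ and $q\le0.136$, so
$$R=q\left(e^{-m}(q+\tau)-1\right)\le e^{-\tau}(0.553\,\tau-0.924)<0.039 .$$
Since $pB(p)>1.46$ in this range, (19) holds.

*Case $\tau\le2$.* Here $p<0.865$. The series $\tau=\sum_{n\ge1}p^n/n$ and $m=\sum_{n\ge2}p^n/(n(n-1))$ give three estimates:
$$m(1+q)\ge\tfrac56p^2,\qquad \tau-m\le p+0.84p^3,\qquad \operatorname{Var}Z\le\frac{p^3}3+\frac{p^5}{60}+0.17p^6.\tag{20}$$
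For the first, the series of $m(1+q)$ begins $p^2-p^3/6$, and its later coefficients are nonnegative. For the second, $(\tau-m-p)/p^3$ has nonnegative coefficients and is below $0.84$ at $\tau=2$. For the third, $d\operatorname{Var}Z/dp=\tau(\tau-2m)$ has nonnegative coefficients, because $\tau\cdot(p-p^2/2)$ and $\tau-2m-p+p^2/2$ do. Hence $(\operatorname{Var}Z-p^3/3-p^5/60)/p^6$ increases, and it is below $0.17$ at $\tau=2$.

Take $\zeta(t)=\min\{\tau,\,m+e^{\tau-t}-1\}$. On $[0,\tau)$ we have $H'(y)=p-q(y-m)$, so $R=\frac q2\operatorname{Var}Z$.

We now check the condition on $\omega$. Put $u_0=\ln(1+\tau-m)\le\tau$. The function $\omega$ is nondecreasing after $\tau$, where $\zeta'\ge-1$, and before $\tau-u_0$, where $\zeta$ is constant. For $p<0.865$,
$$p+0.84p^3\le1.05p+0.55p^2+0.19p^3\le e^{1.05p}-1,$$
so $u_0\le1.05p<1$. For $0\le u\le u_0$, it follows from (20) that
$$\omega(\tau)-\omega(\tau-u)=m(1+q)u+\frac{qu^2}2-(e^u-1-u)\ge u\left(\frac{5p^2}6-\frac{pu}2-0.22u^2\right)\ge0 .$$
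This verifies the condition.

Using (20), $pq\le1/4$ and $p^2q\le4/27$, we obtain
$$R\le\frac{p^2}6(p-0.91p^2)\le\frac{0.17}6\,p^2(1+1.5p-0.5p^2)\le\frac{0.17}6\,pB(p).$$
The middle inequality holds because $0.825p^2-0.745p+0.17$ has negative discriminant. The last uses $m\ge p^2/2$. This completes the proof of (19).

Finally, let $\pi_s=p/(p+sq)$ for $s\ge1$. Differentiation gives
$$\frac d{ds}\frac{F(\pi_s)}{s\pi_s}=-\frac{B(\pi_s)}{s^2}.$$
For every $u\in(0,1)$ we have $B(u)\ge u$ and $B'(u)\le1+3u$. Therefore
$$-\frac{d\ln B(\pi_s)}{d\ln s}\le(1-\pi_s)(1+3\pi_s)\le\frac43,$$
and so $B(\pi_s)\ge B(p)s^{-4/3}$. Since $\int_1^{1.03}s^{-10/3}\,ds>0.0285$, inequality (19) gives, for $\rho=1.03$,
$$\frac{F(\pi_\rho)}{\rho\pi_\rho}\le\frac{F(p)}p-0.0285\,B(p)\le\frac Dp .$$
This is (13), so $\rho^*\le1.03$. ∎

### D. Proof of Lemma 6

Put $w=p_k-p_{k-1}=\mu r^{k-1}$ and $b=\theta-c=\theta/\mu-1$. The chord of $m$ over $[p_{k-1},p_k]$ has slope $(k-1)\theta+c$, while $m'(p_k)=k\theta$. Since $m''$ increases, the second divided differences satisfy
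$$m[p_{k-1},p,p_k]\le m[p_{k-1},p_k,p_k]=b/w .$$
The chord therefore exceeds $m(p)$ by at most $\alpha(1-\alpha)wb$.

Next, $F''/m''=2-q-2q\ln q\le2+2e^{-3/2}<5/2$. Also $c\ge rb$, which is equivalent to $\sinh\theta\ge\theta$. Hence
$$\eta\le rwb\,(1-\alpha)\left(\tfrac52\alpha-v\right)\le\frac{\mu bv\,(5/2-v)^2}{10}.$$
The inequality $\mu\ge\theta\sqrt r$, the assumption $k\ge3$ and the AM–GM inequality give
$$\mu b=\theta-\mu\le\theta(1-v^{1/6})\le\frac{\theta(1-v)}{6v^{5/12}}.$$
Consequently,
$$\frac{\eta}{\theta(1-v)(3/2+v)}\le\frac{v^{7/12}(5/2-v)^2}{60\,(3/2+v)}.$$
The derivative of the right side has the sign of $26.25-59v-19v^2$. Its maximum therefore lies in $(0.394,0.395)$, and it is at most
$$\frac{0.395^{7/12}\cdot2.106^2}{60\cdot1.894}<0.023 .\qquad∎$$
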